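\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathbb F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}
\begin{frontmatter}
\title{Partial Strong Structural Controllability over the Real Field:\\ Parity Criteria and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A structured system is partially strongly structurally controllable (PSSC) if, for almost all values of its generic entries, it is controllable for all nonzero values of its unspecified entries. Zhang and Xia characterized this property for single-input systems over the complex field and left the real field open. Over the reals, the set of generic values that guarantee controllability may have full measure, measure zero, or neither. We show that it has full measure exactly when the system is PSSC over the complex field, and give a polynomial-time graph test for any number of inputs. For $n$ states and one input the test takes $O(n^3)$ time. We then study when the set has positive measure. This is decided by polynomial-time parity conditions if only real uncontrollable modes are to be excluded, or if there is one unspecified entry. Without these restrictions the problem is NP-hard for single-input systems, and it is complete for $\exists\forall\mathbb R$, the second level of the real polynomial hierarchy, when the number of inputs is unrestricted.
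\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}
In many network systems the interconnections are known while their weights are not. Controllability is then studied from the pattern of the system matrices \cite{Liu,Dion}. Structural controllability \cite{Lin} asks that almost every choice of weights give a controllable system. Strong structural controllability (SSC) \cite{Mayeda} asks the same of every nonzero choice, and is tested by zero forcing or color change rules \cite{Monshizadeh,Jia}.

Zhang and Xia \cite{ZX} joined the two notions in partial strong structural controllability (PSSC). Some entries are generic, the others are unspecified, and for almost all generic values the system must be controllable for all nonzero unspecified values. Their main theorem \cite[Theorem 2]{ZX} is a graph criterion for single-input systems over $\CC$. It is checked in $O(n_\times n^4)$ time for $n$ states and $n_\times$ unspecified entries. They also treat several inputs when $n_\times=1$. In both cases a dichotomy holds: either almost all generic values guarantee controllability, or almost none do.

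Physical weights are usually real, and over $\RR$ the dichotomy fails. It is noted in \cite[Remark 2]{ZX} that the complex criterion remains sufficient, and that when it is violated the good generic values may still fill an open set. The real field is posed there as a topic for future work. The next example shows that the outcome depends on features of the pattern that the complex criterion does not detect.

\begin{example}[Motivating example]\label{ex-motivate}
Let $\delta\ge1$ and consider
\begin{align*}
\dot x_1&=p_1u,\qquad \dot x_i=p_ix_{i-1}\quad(2\le i\le\delta),\\
\dot x_{\delta+1}&=p_{\delta+1}x_\delta+\alpha x_{\delta+2}+\bar p u,\qquad
\dot x_{\delta+2}=\beta x_{\delta+1},
\end{align*}
where $\bar p$ is unspecified and the other weights are generic. For nonzero weights, controllability is lost exactly when $\bar p=-p_1\cdots p_{\delta+1}/z^\delta$ for some $z$ with $z^2=\alpha\beta$. So the system is never PSSC over $\CC$. If $\delta$ is even, this value of $\bar p$ is always real. If $\delta$ is odd and $\alpha\beta<0$, it is not, and no real $\bar p$ destroys controllability. \hfill$\square$
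\end{example}

We call a system \emph{typically PSSC} if the good real generic values have positive measure. The name follows the use of typical rank in matrix completion \cite{BBS}. The property says that the generic weights can be chosen, with some tolerance, so that the unspecified ones can do no harm. Our contributions are the following.

1) For any number of inputs, PSSC over $\RR$ and over $\CC$ are equivalent to one polynomial-time graph condition (Theorem \ref{th-pssc}). For one input the cost drops from $O(n_\times n^4)$ to $O(n^3)$.

2) For any number of inputs, a parity condition decides whether real uncontrollable modes can be excluded on a set of positive measure (Theorem \ref{th-realmodes}). This characterizes typical PSSC when the state graph has no cycles other than self-loops.

3) For one unspecified entry and any number of inputs, a finer parity condition, also checkable in polynomial time, characterizes typical PSSC (Theorem \ref{th-one}).

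4) Deciding typical PSSC is NP-hard for single-input systems (Theorem \ref{th-np}), and $\exists\forall\RR$-complete when the number of inputs is unrestricted (Theorem \ref{th-complete}).

Our graph test extends the color change rule of \cite{Monshizadeh,Jia} to generic blocks. The use of irreducible blocks of a pencil, and the dependence of their roots on every column, come from \cite{Murota,PTSC,ZX}. The closest hardness result we know concerns feasibility of the real structured controllability radius \cite{Radius}. It uses prescribed numbers and repeated parameters, whereas our instances are bare patterns. Locating eigenvalues by emphasizing cycles is familiar from sign patterns \cite{EJ}, and encoding arithmetic by collinearity goes back to von Staudt and Mn\"ev \cite{Mnev}.

Section \ref{sec-formulation} states the problem. Section \ref{sec-conditions} treats PSSC and real modes, Section \ref{sec-one} the case of one unspecified entry, and Section \ref{sec-hard} the complexity. The proofs are collected in the appendix.

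{\bf Notations:} $\FF$ is $\RR$ or $\CC$, and $\bar\FF=\FF\setminus\{0\}$. $M[I,J]$ is the submatrix of $M$ with rows $I$ and columns $J$. A family of numbers is \emph{independent} if it is algebraically independent over $\QQ$. Almost every point of $\FF^k$ is independent.

\section{Problem formulation and preliminaries}\label{sec-formulation}
\subsection{PSSC and typical PSSC}
Consider $\dot x=Ax+Bu$ with $n$ states and $m$ inputs, where $[A,B]$ has a pattern $[\bar A,\bar B]\in\{0,*,\times\}^{n\times(n+m)}$. The values of the generic entries $*$ form $p\in\FF^{n_*}$, and those of the unspecified entries $\times$ form $\bar p\in\bar\FF^{n_\times}$. Put $N=n+m+n_*+n_\times$.

\begin{definition}
The \emph{robust set} $\cR_\FF$ consists of those $p\in\FF^{n_*}$ for which $(A,B)$ is controllable for all $\bar p\in\bar\FF^{n_\times}$. The pair $(\bar A,\bar B)$ is \emph{PSSC over $\FF$} if the complement of $\cR_\FF$ has measure zero. It is \emph{typically PSSC} if $\cR_\RR$ has positive measure.
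\end{definition}

PSSC over $\CC$ is the notion of \cite{ZX}. When $n_*=0$, the one-point space has measure one. The set $\cR_\RR$ is semi-algebraic, so it has positive measure if and only if it contains a ball.

Let $H(\lambda)=[A-\lambda I,B]$. A number $z\in\CC$ is \emph{$\FF$-attainable at $p$} if ${\rm rank}\,H(z)<n$ for some $\bar p\in\bar\FF^{n_\times}$. By the PBH test, $p\in\cR_\FF$ if and only if no $z\in\CC$ is $\FF$-attainable.

\subsection{Preliminaries}
Let $\cG$ be the bipartite multigraph on the rows and columns of $H(\lambda)$ with one edge for each $*$ or $\times$ entry, and a \emph{$\lambda$-edge} from row $i$ to column $i$ for each $i\le n$. A nonzero diagonal entry thus gives two parallel edges. The \emph{value} $h_e$ of an edge is its parameter, or $-\lambda$ for a $\lambda$-edge. Let $\cG_0$ be $\cG$ without its $\lambda$-edges. We identify a subgraph with its matrix, in which parallel values are added. Distinct perfect matchings give distinct monomials in a determinant, because the $\lambda$-edges form a matching.

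A bipartite graph is \emph{irreducible} if it is connected, has an edge, and each edge lies in a perfect matching. We use the following standard facts \cite{LP,Murota,BR}. A graph with $k\ge2$ rows and $k$ columns is irreducible if and only if every nonempty proper set of columns has more neighbors than elements. Deleting one row and one column from an irreducible graph leaves a graph with a perfect matching. A graph with a perfect matching is irreducible if and only if contracting that matching gives a strongly connected digraph. Finally, by a theorem of Frobenius, the determinant of an irreducible graph with a separate variable on each edge is an irreducible polynomial.

The \emph{width} $w(K)$ of an irreducible subgraph $K$ of $\cG$ is the largest number of $\lambda$-edges in a perfect matching minus the smallest. The \emph{imbalance} of a cycle is the number of $\lambda$-edges in its odd positions minus the number in its even positions. The \emph{period} $g(K)\ge0$ is the greatest common divisor of all imbalances.

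The numbers of $\lambda$-edges in any two perfect matchings differ by a multiple of $g(K)$. Moreover, $w(K)=0$ if and only if $g(K)=0$, since the directed cycles of a strongly connected digraph span its cycle space. The width is computed by two weighted matchings. The period is computed from the fundamental cycles of a spanning tree, and whether it vanishes is tested in linear time.

\section{Properties and conditions of PSSC over the real field}\label{sec-conditions}
We first locate the attainable modes and then determine which of them can be moved off the real axis.

\subsection{Properties}
\begin{definition}
Let $\Gamma$ be obtained from $\cG$ or $\cG_0$ by deleting vertices. A \emph{block} of $\Gamma$ is an irreducible subgraph that contains all edges of $\Gamma$ at its columns, and that either has no $\times$ edge or is a single $\times$ edge. An \emph{elimination} repeatedly deletes the vertices of a block until no block is left. The graph $\Gamma$ is \emph{eliminable} if this deletes every row.
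\end{definition}

\begin{lemma}\label{lem-elim}
Give $\lambda$ and the $*$ edges of $\Gamma$ independent values in $\FF$. If an elimination deletes every row, then $\Gamma$ has full row rank for all values of its $\times$ edges in $\bar\CC$. If an elimination leaves a row, then $\Gamma$ is row rank deficient for some values of its $\times$ edges in $\bar\FF$. In particular, eliminability does not depend on the blocks chosen.
\end{lemma}

Suppose $\cG$ is eliminable, and fix an elimination with blocks $K_1,\dots,K_d$ in order of deletion. Let $R_k$ and $C_k$ be the rows and columns of $K_k$. For $c\in C_k$, let $\cG_{k,c}$ be $\cG$ with $K_1,\dots,K_{k-1}$ and the column $c$ deleted. We call $K_k$ \emph{exposed} if $w(K_k)>0$ and $\cG_{k,c}$ is not eliminable. The proof of the next result shows that the choice of $c$ is immaterial.

\begin{proposition}\label{prop-modes}
Let $p\in\FF^{n_*}$ be independent.

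1) Zero is $\FF$-attainable if and only if $\cG_0$ is not eliminable.

2) If $\cG$ is not eliminable, every $z\in\FF$ that is transcendental over $\QQ(p)$ is $\FF$-attainable.

3) If $\cG$ is eliminable, the polynomials $\det K_k$ have pairwise disjoint sets of nonzero roots, and $z\in\bar\FF$ is $\FF$-attainable if and only if it is a root of $\det K_k$ for an exposed $K_k$.
\end{proposition}

The next lemma shows that parity is the only obstruction to removing the real roots of a block.

\begin{lemma}\label{lem-parity}
Let $K$ be an irreducible subgraph of $\cG$ with no $\times$ edge and $w(K)>0$, and let $D>0$ divide $g(K)$. Write $\det K=\lambda^af(\lambda^D)$, where the polynomial $f$ has degree $w(K)/D$.

1) On a nonempty open set of real parameters, $f$ has a positive root.

2) On another such set, $f$ has nonzero leading and constant coefficients and at most one real root, counted with multiplicity. If $w(K)/D$ is even, it has no real root there.
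\end{lemma}

\subsection{Necessary and sufficient conditions}
\begin{theorem}\label{th-pssc}
For any number of inputs, the following are equivalent:

a) $(\bar A,\bar B)$ is PSSC over $\RR$;

b) $(\bar A,\bar B)$ is PSSC over $\CC$;

c) $\cG_0$ and $\cG$ are eliminable, and no block is exposed.

\noindent Condition c) can be checked in $O(n^2N)$ time, and in $O(nN)\subseteq O(n^3)$ time when $m=1$.
\end{theorem}

Thus the conditions of \cite[Theorem 2]{ZX} are also necessary over $\RR$. The two fields differ in what happens when the conditions fail.

\begin{theorem}\label{th-realmodes}
For any number of inputs, the set of $p\in\RR^{n_*}$ at which no real number is $\RR$-attainable has positive measure if and only if $\cG_0$ and $\cG$ are eliminable and every exposed block has even width. This can be checked in polynomial time.
\end{theorem}

This condition is always necessary for typical PSSC. Since an uncontrollable mode is an eigenvalue of $A$, it is also sufficient whenever the pattern forces a real spectrum.

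\begin{corollary}
If the digraph of $\bar A$ has no cycles other than self-loops, then $(\bar A,\bar B)$ is typically PSSC if and only if the condition of Theorem \ref{th-realmodes} holds.
\end{corollary}

\section{A special case: one unspecified entry}\label{sec-one}
As Example \ref{ex-motivate} shows, a real unspecified value can create a nonreal uncontrollable mode. For $n_\times=1$, the setting of \cite[Theorem 3]{ZX}, we determine exactly when this can be prevented.

Suppose $(\bar A,\bar B)$ is structurally controllable, $\cG$ is eliminable and $K_k$ is exposed. For $c\in C_k$, run an elimination on $\cG_{k,c}$ with the $\times$ edge treated as a $*$ edge. We show in the appendix that it deletes every row and that one of its blocks contains the $\times$ edge. Call that block $K_{k,c}$, and put
\[
D_k=\gcd\big(\{g(K_k)\}\cup\{g(K_{k,c}):c\in C_k\}\big).
\]

\begin{theorem}\label{th-one}
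Let $n_\times=1$, with any number of inputs. Then $(\bar A,\bar B)$ is typically PSSC if and only if it is structurally controllable, $\cG_0$ and $\cG$ are eliminable, and every exposed block $K_k$ satisfies

1) $g(K_{k,c})>0$ for all $c\in C_k$, and

2) $w(K_k)/D_k$ is even.

\noindent These conditions can be checked in polynomial time.
\end{theorem}

In \cite[Section 5]{ZX}, an edge is classified as stable or critical by making it the only unspecified entry. Theorems \ref{th-pssc} and \ref{th-one} give the real classification. The stable edges are the same, and the critical ones split into those that a suitable open set of the other weights makes harmless and those that no such set does.

\begin{example}[Example \ref{ex-motivate} continued]
Take the rows and columns $\delta+1,\delta+2$ as $K_1$, followed by single $\lambda$-edges. Only $K_1$ is exposed, and $w(K_1)=g(K_1)=2$. For either $c$, the block $K_{1,c}$ is a cycle of imbalance $\pm\delta$. Hence $D_1=\gcd(2,\delta)$, and the system is typically PSSC exactly when $\delta$ is odd. \hfill$\square$
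\end{example}

\section{Complexity of typical PSSC}\label{sec-hard}
Over $\CC$, single-input systems can be tested one unspecified entry at a time \cite[Proposition 2]{ZX}. This reduction fails for typical PSSC (see Remark \ref{rem-oneedge} in the appendix). In fact, Theorem \ref{th-one} has no polynomial-time extension to all single-input systems unless ${\rm P}={\rm NP}$.

\begin{theorem}\label{th-np}
Deciding typical PSSC is NP-hard for single-input systems, even if the input acts on only one state.
\end{theorem}

The class $\exists\forall\RR$ consists of the problems that reduce in polynomial time to the truth of sentences $\exists\xi\,\forall\eta\ \Phi(\xi,\eta)$. Here $\xi,\eta$ are real vectors and $\Phi$ is a Boolean combination of polynomial inequalities with integer coefficients \cite{SS}. It contains NP and coNP.

The difficulty in proving hardness for this class is that a pattern contains no numbers. Every coefficient is chosen by the party that wants controllability. We isolate this difficulty in an auxiliary problem.

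\begin{definition}
An instance of \textsc{Avoidance} lists polynomials $\varphi_1,\dots,\varphi_s$ of degree at most two, each specified only by its nonempty set of monomials. It also lists systems, each a set of constraints of the form $\varphi_k\ge0$ or $\varphi_k\le0$. A real coefficient vector is \emph{avoiding} if no listed system has a real solution. The question is whether the avoiding vectors have positive measure.
\end{definition}

\begin{proposition}\label{prop-avoid}
\textsc{Avoidance} is $\exists\forall\RR$-hard, even if every system consists of equations $\varphi_k=0$.
\end{proposition}

In the proof, some of the systems force the coefficients to agree with prescribed ones to doubly exponential precision, up to scaling. A pair of imaginary modes then lets a pattern express the systems.

\begin{theorem}\label{th-complete}
With the number of inputs unrestricted, deciding typical PSSC is $\exists\forall\RR$-complete.
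\end{theorem}

\section{Conclusions}
Over the real field, whether almost all generic values guarantee controllability has the same answer as over the complex field, and is decided in polynomial time. Whether a set of positive measure does so is governed by parity for real modes and for one unspecified entry, and is $\exists\forall\RR$-complete in general. For a single input we have shown NP-hardness and membership in $\exists\forall\RR$. The exact complexity in that case remains open.

\section*{Appendix: Proofs of the technical results}

\pf{Lemma \ref{lem-elim}}
If all rows are deleted, the blocks form the diagonal of a square block triangular submatrix using every row. Each block is nonsingular, either by independence or because it is a single nonzero entry.

Suppose instead that a row set $T\ne\emptyset$ remains. Deleted columns have no edges to $T$. In the remaining graph, let $C$ be the set of columns with at least one edge and no $\times$ edge. Every nonempty subset of $C$ has more neighbors than elements, since a minimal counterexample would form a block with its neighbors. By Hall's theorem and independence, $\Gamma[T\setminus\{i\},C]$ has full column rank for each $i\in T$. Hence no coordinate vanishes identically on
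\[
U=\{q\in\FF^T:q^\intercal\Gamma[T,C]=0\}.
\]

A remaining column with exactly one $\times$ edge has another edge, as otherwise it would give a block. Let $h$ be this column with the $\times$ value set to zero. Hall's condition holds for $C$ together with $h$, so $q^\intercal h$ does not vanish identically on $U$.

Choose $q\in U$ at which all coordinates and all these forms $q^\intercal h$ are nonzero. A column with one $\times$ edge is then annihilated by $q$ for a nonzero value of that edge. For a column with several $\times$ edges, we must solve one linear equation with at least two nonzero coefficients, which can be done in $\bar\FF$. Different columns involve different parameters. So $q$, extended by zeros, becomes a left null vector. \hfill$\square$

\medskip
The following lemma is a form of known facts on generic pencils \cite{Murota,PTSC,ZX}. We include a proof because we need arbitrary exponents.

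\begin{lemma}\label{lem-root}
Let $K$ be irreducible with at least two edges and edge values $c_e\lambda^{k_e}$, $k_e\in\mathbb Z$. Suppose $c_e=-1$ on a possibly empty matching $\Lambda$, and the other coefficients, called free, are independent. Let $z\ne0$ be a root of $\det K$. Then $z$ is simple, and replacing any one free coefficient by $z$ gives an independent family. Every column has a free coefficient. All cofactors of $K$ are nonzero at $z$, so its left and right null spaces there are lines spanned by vectors with no zero entry.
\end{lemma}

\pf{Lemma \ref{lem-root}}
Every vertex has degree at least two. So each column has a free coefficient, and each edge lies in some but not all perfect matchings.

Regard the free coefficients as variables $c$. Let $t_i$ be a new variable if row $i$ meets $\Lambda$, and $t_i=1$ otherwise. The substitution $h_e=t_ic_e\lambda^{k_e}$, with $i$ the row of $e$, is an isomorphism
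\[
\QQ[h^{\pm1},\lambda^{\pm1}]\to\QQ[c^{\pm1},t^{\pm1},\lambda^{\pm1}].
\]
By Frobenius' theorem, $\det K$ is therefore irreducible in $\QQ[c^{\pm1},\lambda^{\pm1}]$. In particular $z$ is simple.

The kernel of evaluation at the given coefficients and $z$ is a prime ideal of height one, so $\det K$ generates it. Every nonzero multiple of $\det K$ involves every free coefficient, which proves the independence claim. A cofactor is a nonzero Laurent polynomial that omits a column, so it is not in the kernel. \hfill$\square$

\pf{Proposition \ref{prop-modes}}
Parts 1) and 2) are Lemma \ref{lem-elim}. For 3), a block of width zero has no nonzero root. By Lemma \ref{lem-root}, a nonzero root of $\det K_k$ is transcendental over the parameters outside $K_k$, so it is not a root of another block. If $z\ne0$ is a root of no block, then $H(z)$ has full row rank by triangularity.

Let $z\in\bar\FF$ be a root of $\det K_k$, and let $c\in C_k$. Every left null vector of $H(z)$ vanishes on $R_1,\dots,R_{k-1}$. On the other rows, the columns $C_k$ are supported in $R_k$. By Lemma \ref{lem-root}, column $c$ is there a linear combination of the other columns of $C_k$. Consequently, for all nonzero $\times$ values,
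\begin{equation}\label{eq-reduce}
{\rm rank}\,H(z)<n\iff\cG_{k,c}\text{ is row rank deficient at }z.
\end{equation}
The graph $\cG_{k,c}$ omits a parameter of $K_k$, so $z$ and its $*$ values are independent. By Lemma \ref{lem-elim}, $z$ is $\FF$-attainable if and only if $\cG_{k,c}$ is not eliminable. A block of positive width has a nonzero complex root, so this condition does not depend on $c$. \hfill$\square$

\pf{Lemma \ref{lem-parity}}
Using a spanning tree, multiply the rows and columns of $K$ by integer powers of $\lambda$ so that all tree edges have exponent zero. Every other exponent is then an imbalance up to sign. The edge values become $c_e\mu^{k_e}$ with $\mu=\lambda^D$. We may let all $c_e$ vary freely: a nonempty open set contains points with no zero coordinate, and scaling rows restores the coefficient $-1$ on the $\lambda$-edges.

Let $M$ and $M'$ be perfect matchings of least and greatest total exponent. The components of $M\cup M'$ are edges and cycles. With all other coefficients zero, the determinant is a product of monomials and binomials, and some binomial has two different exponents. Choose its coefficients so that it has a simple positive root that no other factor has. This root persists under small perturbations, which proves 1).

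For 2), call a real coefficient vector of an irreducible subgraph \emph{good} if its determinant has nonzero coefficients at the least and greatest possible exponents, and has at most one root in $\bar\RR$, counted with multiplicity. Good vectors form an open set.

We maintain a family of vertex-disjoint irreducible subgraphs, called parts, that together contain $M\cup M'$ and each have a good vector. The components of $M\cup M'$ form the initial family. In every part, $M$ and $M'$ restrict to perfect matchings of least and greatest exponent, since otherwise they could be improved in $K$.

Suppose there are several parts. Direct each edge between parts from its row to its column. Since $K$ is irreducible, there is a directed cycle through distinct parts $P_1,\dots,P_r$, $r\ge2$. Let $P$ be their union with the $r$ edges of this cycle. Counting rows and columns shows that a perfect matching of $P$ uses all or none of these edges. Both cases occur, $P$ is irreducible, and
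\[
\det P=\prod\nolimits_j\det P_j+\varepsilon v(\mu),\qquad v=\pm\mu^k\prod\nolimits_j m_j,
\]
where $m_j$ is a cofactor of $P_j$ and $\varepsilon$ is the product of the new coefficients.

Choose an independent good vector for each $P_j$. Let $\rho_j$ be its nonzero real root if it has one, and $\rho_j=1$ otherwise. Then $m_j(\rho_j)\ne0$, by Lemma \ref{lem-root} in the first case and by independence in the second. Replace $c_e$ by $c_e\rho_j^{k_e}$ in $P_j$. Now $v(1)\ne0$ and
\[
\det P=(\mu-1)^su(\mu)+\varepsilon v(\mu)
\]
for some $s\ge0$, where $u$ has no root in $\bar\RR$.

The first term already attains both extreme exponents. So, for small $\varepsilon$, all nonzero roots are near those of the first term, and only the $s$ roots near $1$ can be real. If $s>0$, write $(\mu-1)^su/v=\pm t^s$ with a real-analytic local coordinate $t$ at $\mu=1$. These roots solve $\pm t^s=-\varepsilon$. For a suitable sign of $\varepsilon\ne0$ they are simple and at most one is real. Thus $P$ has a good vector and can replace $P_1,\dots,P_r$.

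Eventually one part remains. Setting the unused coefficients to zero gives a good vector for $K$, and openness completes the proof. \hfill$\square$

\pf{Theorem \ref{th-pssc}}
Under c), Proposition \ref{prop-modes} shows that no number is $\CC$-attainable at an independent $p$. This gives a) and b). If $\cG_0$ or $\cG$ is not eliminable, no independent point lies in $\cR_\FF$, for either field. If a block is exposed, it has a nonzero complex root at every independent $p$. By Lemma \ref{lem-parity} with $D=1$, it also has a positive root on an open set of real $p$. Proposition \ref{prop-modes} then rules out a) and b).

We next show that an elimination takes $O(nN)$ time. Single $\times$ blocks are found by a scan. For the other blocks, maintain a maximum matching between the remaining rows and the columns with no remaining $\times$ edge. Each deleted row destroys at most one matching edge, so $O(n)$ augmenting path searches suffice in total.

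Draw an arc $i\to i'$ if the column matched to row $i$ is adjacent to row $i'$. A sink strong component consisting of matched rows gives a block. Conversely, the rows of a block without $\times$ edges are covered by every maximum matching. They therefore reach no unmatched row, and so reach such a component. Each of the at most $n$ blocks is thus found in $O(N)$ time. Condition c) needs at most $n+2$ eliminations.

If $m=1$, then $\cG_{k,c}$ is square. It is eliminable exactly when it has a perfect matching and each Dulmage--Mendelsohn component containing a $\times$ edge is a single edge. The blocks $K_k,\dots,K_d$ supply a matching that misses just one row. One augmenting search and one computation of strong components therefore decide this in $O(N)$ time. The total is $O(nN)$. \hfill$\square$

\pf{Theorem \ref{th-realmodes}}
At an independent real $p$, a block of odd width has a nonzero real root. Necessity thus follows from Proposition \ref{prop-modes}. Conversely, different blocks have disjoint sets of parameters. Lemma \ref{lem-parity} with $D=1$ gives a nonempty open set on which no exposed block has a nonzero real root. Apply Proposition \ref{prop-modes} to its independent points. The running time follows from Theorem \ref{th-pssc} and weighted matching. \hfill$\square$

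\pf{Theorem \ref{th-one}}
Structural controllability and the eliminability of $\cG_0$ and $\cG$ are necessary, so assume them. Let $p$ be real and independent, and write $x$ for the value of the $\times$ edge. Let $z\ne0$ be a complex root of an exposed block $K_k$.

\emph{Step 1: the critical value.} Fix $c\in C_k$, and treat the $\times$ edge as generic. Suppose $\cG_{k,c}$ were still not eliminable. Lemma \ref{lem-elim} and (\ref{eq-reduce}) would then make the system uncontrollable for $x$ transcendental over $\QQ(p)$, contradicting structural controllability.

In the resulting elimination, all blocks without the $\times$ edge are nonsingular at $z$, by independence. Since $z$ is $\CC$-attainable, some block $K_{k,c}$ contains the $\times$ edge and at least one other edge. Write $\det K_{k,c}=F_0+xF_1$. The polynomials $F_0,F_1$ are nonzero, hence nonzero at $(p,z)$. So exactly one value makes $z$ uncontrollable, namely
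\[
x(z)=-F_0(z)/F_1(z).
\]
By Proposition \ref{prop-modes}, $p\notin\cR_\RR$ if and only if $x(z)$ is real for some such $k$ and $z$.

\emph{Step 2: necessity.} The quotient $F_0/F_1$ is a rational function of $\lambda^{g(K_{k,c})}$ with real coefficients. If $g(K_{k,c})=0$, then $x(z)$ is real. If $w(K_k)/D_k$ is odd, some nonzero root $z$ has $z^{D_k}\in\RR$, and again $x(z)$ is real. In both cases $\cR_\RR$ has no independent point.

\emph{Step 3: if 1) holds and $x=x(z)$ is real, then $z^{D_k}$ is real.} For $l\in C_k$, let $p^l$ be $p$ without the parameters of $K_k$ in column $l$. As in the proof of Lemma \ref{lem-root}, $\det K_{k,l}$ is irreducible as a Laurent polynomial, so its two coefficients $F_0,F_1$ are coprime. Its width is positive, so $F_0/F_1$ is not constant in $\lambda$. Since $z$ is transcendental over $\QQ(p^l)$,
\begin{equation}\label{eq-trans}
x\text{ is transcendental over }\QQ(p^l)\text{ for each }l\in C_k.
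\end{equation}
Fix $c$ and let $K'=K_{k,c}$, with columns $C'$. By (\ref{eq-trans}), Lemma \ref{lem-root} applies to $K'$ with $x$ as a free coefficient.

Let $q\ne0$ be a left null vector of $H(z)$, with entries algebraic over $\QQ(p)$ and with support $T$. In each of the two eliminations, $K_k$ or $K'$ is the only singular block. By triangularity, $q$ vanishes on the earlier blocks and restricts to a nonzero left null vector of that block. So $T$ contains all rows of $K_k$ and $K'$, and every edge from $T$ to $C_k$ or $C'$ belongs to $K_k$ or $K'$, respectively.

Extend right null vectors of $K_k$ and $K'$ by zeros to vectors $y$ and $y'$. Their supports are $C_k$ and $C'$, and $H(z)y$ and $H(z)y'$ vanish on $T$. Put $\tau(y)=\sum_{i\le n}q_iy_i$. By Jacobi's formula, $\tau(y)$ is a nonzero multiple of the derivative of $\det K_k$ at $z$. The root is simple, so $\tau(y)\ne0$, and likewise $\tau(y')\ne0$. Set
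\[
Y=y/\tau(y)-y'/\tau(y'),\qquad u_e=q_ih_eY_l
\]
for each edge $e$ with row $i$ and column $l$. Then $\tau(Y)=0$, and the $u_e$ sum to zero at each row. The column of the $\times$ edge lies in $C'\setminus C_k$, so its number $u_\times$ is nonzero.

For a $*$ edge $e$, extend $\partial/\partial p_e$ to a derivation $\partial_e$ of the algebraic closure of $\QQ(p)$ in $\CC$. The extension is unique, so it commutes with complex conjugation, and $\partial_ex$ is real. Apply $\partial_e$ to $q^\intercal H(z)=0$ and multiply by $Y$. The term with $\partial_eq$ vanishes because $\partial_eq$ is supported in $T$. The term with $\partial_ez$ vanishes because $\tau(Y)=0$. What remains is
\begin{equation}\label{eq-flow}
u_e=-\frac{p_e\,\partial_ex}{x}\,u_\times.
\end{equation}
Thus $u_e/u_\times$ is real for all $*$ edges. By the row sums, it is real for the $\lambda$-edges too.

For $l\in C_k$, (\ref{eq-trans}) gives a $*$ edge $e$ in column $l$ with $\partial_ex\ne0$, so $Y_l\ne0$ by (\ref{eq-flow}). For $l\in C'\setminus C_k$, $Y_l\ne0$ by definition. Hence $u_e\ne0$ on all edges of $K_k$ and $K'$.

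Take the product of the $u_e$ around a cycle of either block, with exponents alternating between $1$ and $-1$. This product is real. The factors $q_i$ and $Y_l$ cancel, leaving a nonzero real multiple of $z$ raised to the imbalance. So $z^{g(K_k)}$ and $z^{g(K_{k,c})}$ are real. As $c$ was arbitrary, $z^{D_k}$ is real.

\emph{Step 4: sufficiency.} By 2) and Lemma \ref{lem-parity}, there is a nonempty open set of $p$ on which no exposed $K_k$ has a nonzero root $z$ with $z^{D_k}$ real. By Steps 1 and 3, its independent points lie in $\cR_\RR$.

The test consists of a structural controllability test and $O(n)$ eliminations, widths and periods, so it takes polynomial time. \hfill$\square$

\pf{Theorem \ref{th-np}}
\emph{Step 1: an ordering problem.} Take two disjoint sets of labels, called $a$-labels and $b$-labels. A \emph{constraint} consists of four distinct labels $a,b,a',b'$ of the indicated kinds, and requires that the chords $ab$ and $a'b'$ do not cross. We claim it is NP-hard to decide whether the labels can be placed at distinct points of a circle subject to given constraints.

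We reduce from the NP-complete betweenness problem \cite{Opatrny}. It asks for a linear order of a finite set in which $j$ lies between $i$ and $k$ for each listed triple $(i,j,k)$ of distinct elements. Add an element $o$, and give every element $i$ two labels $a_i,b_i$.

Require that $a_ib_i$ not cross $a_jb_k$ whenever $j,k\ne i$. This says exactly that $a_i$ and $b_i$ are adjacent on the circle for every $i$. Cutting the circle at $o$ then orders the elements. For each triple, require that $a_ob_i$ not cross $a_jb_k$ and that $a_ob_k$ not cross $a_ib_j$. This says that neither $i$ nor $k$ is the middle element, and proves the claim.

\emph{Step 2: the system.} An arc $j\to i$ denotes an entry in row $i$ and column $j$. Arcs are generic unless stated otherwise. Begin with a path from the input through states $s_1,s_2,s_3,s_4$, in which $s_2\to s_3$ is unspecified with value $x$. A \emph{node} $\nu$ is a state joined in both directions to a private second state. Let $c_\nu$ be the product of these two weights. Add the following nodes:
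\begin{itemize}
\item for each $b$-label, a node $b$ with arcs from $s_1,s_2$;
\item for each $a$-label, a node $a$ with arcs from $s_3,s_4$;
\item for each constraint, a node $v$ with arcs from $a,b'$, a node $v'$ with arcs from $a',b$, and a node $t$ with arcs from $v,v'$. The arc $v\to t$ is unspecified, with value $x_t$.
\end{itemize}

Let $p$ be real and independent. The matrix $[A,B]$ has full row rank, since deleting the column $s_4$ leaves a nonsingular block triangular matrix. The nonzero eigenvalues of $A$ are the distinct numbers $\pm\sqrt{c_\nu}$.

Let $\sigma_j(\lambda)$ be the transfer function from the input to state $j$. Let $I_\nu$ be the weighted sum of the $\sigma_j$ over the two arcs entering $\nu$ from outside its cycle. Then $\sigma_\nu=\lambda I_\nu/(\lambda^2-c_\nu)$. For $z^2=c_\nu$, the left eigenvector $q$ of $A$ satisfies $q_\nu\ne0$ and $q^\intercal B=q_\nu I_\nu(z)$. So $z$ is uncontrollable if and only if $I_\nu(z)=0$.

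Up to nonzero real factors that do not involve $x$,
\[
I_b=(\lambda-\theta_b)/\lambda^2,\qquad I_a=x(\lambda-\theta_a)/\lambda^4.
\]
Each real number $\theta$ is set freely by the weights of the two arcs entering its node. The $\theta$'s and the $c_\nu$'s are independent, so the modes of the label nodes are always controllable.

Let $z$ be a nonzero imaginary number that is not a pole. Each factor $z/(z^2-c_\nu)$ is imaginary, so for a constraint we have
\begin{align*}
\sigma_v(z)&=\alpha x(z-\theta_a)+\beta(z-\theta_{b'}),\\
\sigma_{v'}(z)&=\alpha'x(z-\theta_{a'})+\beta'(z-\theta_b),
\end{align*}
with nonzero real $\alpha,\beta,\alpha',\beta'$ depending on $z$ and $p$. Such expressions do not vanish for real $x$, since any two of the numbers $z-\theta$ are linearly independent over $\RR$. The values of $I_v$ and $I_{v'}$ at imaginary modes of $v$ and $v'$ are imaginary multiples of such expressions. So the modes of $v$ and $v'$ are controllable whenever $c_v,c_{v'}<0$.

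Now let $z^2=c_t$. If $c_t>0$, then $\sigma_v(z)$ and $\sigma_{v'}(z)$ are real, and both are nonzero for some $x\ne0$. A nonzero real $x_t$ then gives $I_t(z)=0$.

If $c_t<0$, such an $x_t$ exists exactly when $\sigma_v(z)$ and $\sigma_{v'}(z)$ are linearly dependent over $\RR$. Their determinant in the basis $z,1$ is
\[
\Delta(x)=\alpha\alpha'(\theta_a-\theta_{a'})x^2+(P+Q)x+\beta\beta'(\theta_{b'}-\theta_b),
\]
where $P=\alpha\beta'(\theta_a-\theta_b)$ and $Q=\beta\alpha'(\theta_{b'}-\theta_{a'})$. Its leading and constant coefficients are nonzero. Its discriminant is $(1-\rho)(P+Q)^2+\rho(P-Q)^2$, where
\[
\rho=\frac{(\theta_a-\theta_{a'})(\theta_{b'}-\theta_b)}{(\theta_a-\theta_b)(\theta_{b'}-\theta_{a'})}.
\]
Place each label at its point $\theta$ on the circle $\RR\cup\{\infty\}$. The cross-ratio $\rho$ lies in $[0,1]$ if and only if $ab$ crosses $a'b'$.

\emph{Step 3: equivalence.} If $\cR_\RR$ has positive measure, it contains an independent point. There every $c_t$ and every discriminant is negative. So $\rho\notin[0,1]$ for each constraint, and the placement is valid.

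Conversely, take a valid placement at finite nonzero points $\theta$, and distinct negative numbers $c_\nu$. For each constraint, $P/Q$ is proportional to the weight of $a\to v$, which affects no other constraint. Choose it so that $P=Q$ if $\rho>1$, and $P=-Q$ if $\rho<0$. All discriminants are then negative. These strict inequalities hold on an open set, whose independent points lie in $\cR_\RR$. \hfill$\square$

\begin{remark}\label{rem-oneedge}
Each pattern above becomes typically PSSC if all its $\times$ entries but one are made generic. Take an independent point with all $c_\nu<0$. If $x$ is generic, then $\Delta(x)\ne0$. If $x$ stays unspecified, then $\Delta(x)=0$ and $I_t(z)=0$ would make $x_t$ algebraic over the other generic values. Unsatisfiable instances thus show that typical PSSC cannot be tested one entry at a time.
\end{remark}

\pf{Proposition \ref{prop-avoid}}
\emph{Step 1: a problem with a gap.} For an integer polynomial $\psi$ of bounded degree, let
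\[
v=\max\nolimits_\xi\min\nolimits_\eta\psi(\xi,\eta),
\]
where $\xi$ and $\eta$ range over closed unit cubes. Deciding whether $v>0$ is $\exists\forall\RR$-hard \cite[Proposition 2.11]{SS}; see also \cite{DCosta}.

The number $v$ is defined by a formula of bounded degree with a bounded number of quantifier blocks. By quantifier elimination \cite[Theorem 14.16]{BPR}, it is a root of a nonzero integer polynomial whose coefficients have singly exponential bit size. So $v=0$ or $|v|\ge2^{-2^J}$, with $J$ polynomial in the input size. For $\Psi=2^{2^J+1}\psi-1$, the value $\max\min\Psi$ is at least $1$ in a yes-instance and at most $-1$ in a no-instance.

By repeated squaring, $\Psi$ is computed from $\xi,\eta$ and registers holding $0$ or $1$ by polynomially many gates, say $T$, of the form
\[
y_0=y_1-y_2y_3
\]
on four distinct registers. Such gates provide copies, negatives, sums and products.

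Suppose each gate is replaced by $y_0=\kappa y_1-\kappa'y_2y_3$, with its own multipliers within $4\epsilon\le1$ of $1$. On the cubes, all exact and perturbed values are bounded by $M=4^{2^T}$. The largest error after $j$ gates satisfies $E_j\le3ME_{j-1}+8\epsilon M^2$. Hence there is $L=O(T)$ such that, for $\epsilon=2^{-2^{L-1}}$, the output changes by less than $1/2$.

\emph{Step 2: the instance.} The variables are the registers together with $\zeta,t_0,\dots,t_L,r_1,r_2,r_3$. We describe each polynomial by a \emph{model}, of which only the monomials enter the instance. Each variable $y$ has two \emph{scale polynomials}, with models $y$ and $y-1$. The other models are
\begin{gather}
6t_0-4r_1+2r_2+2r_3-1,\label{eq-m1}\\
2t_j-t_{j-1}^2\quad(1\le j\le L),\qquad 2\zeta^2-t_L,\label{eq-m2}\\
2\xi_i-1\quad\text{for each }i,\label{eq-m3}\\
2(y_0-y_1+y_2y_3)+\zeta\quad\text{for each gate}.\label{eq-m4}
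\end{gather}
We list four groups of systems. With each group we record what its unsolvability means for a coefficient vector with no zero entry.

(S1) For each variable $y$, take the system in which the first scale polynomial is $\le0$ and the second is $\ge0$. Replacing $y$ by $-y$ if needed, the first is a positive multiple of $y$. Unsolvability means that the second is $ay-b$ with $a,b>0$. Rescale $y$ so that $a=b$. These substitutions preserve monomial sets and solvability. Later systems can therefore impose the exact conditions $y\ge0$, $y\le0$, $y\ge1$ and $y\le1$.

(S2) Consider each polynomial in (\ref{eq-m1})--(\ref{eq-m4}) and each $0/1$ assignment to its at most five variables at which the model is nonzero. Take the system that fixes this assignment and gives the polynomial the weak sign opposite to that of the model. Unsolvability means that the polynomial has the strict sign of its model at these points.

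Write (\ref{eq-m1}) as $at_0-br_1+d_2r_2+d_3r_3-c$. The signs give $c>0$, $d_2>c$, $d_3>c$, $b>d_2+d_3-c$ and $a>b+c$. Hence $0<c/a<1/2$. The zero sets of (\ref{eq-m2}) are $t_j=\kappa_jt_{j-1}^2$ and $\zeta^2=\kappa_0t_L$, with all $\kappa_j\in(0,1)$. The polynomials (\ref{eq-m3}) vanish at a unique point $\xi^*$ of the open cube.

Let $\mathcal T$ be the conditions $r_1=r_2=r_3=0$ together with the vanishing of (\ref{eq-m1}) and (\ref{eq-m2}). The values of $\zeta$ allowed by $\mathcal T$ are exactly $\pm\epsilon_0$, for some $0<\epsilon_0<\epsilon$.

(S3) For each gate polynomial $\varphi$, fix $(y_0,y_1,y_2,y_3)$ at $(1,1,0,0)$ or at $(0,1,1,1)$, and impose $\mathcal T$. Add either $\zeta\ge0$, $\varphi\le0$ or $\zeta\le0$, $\varphi\ge0$. This gives four systems. For $\varphi=\alpha y_0-\beta y_1+\gamma y_2y_3+\delta\zeta$, their unsolvability means
\[
|\alpha-\beta|<\delta\epsilon_0,\qquad|\gamma-\beta|<\delta\epsilon_0.
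\]
By (S2), $0<\delta<\beta$. So $\beta/\alpha$ and $\gamma/\alpha$ are within $4\epsilon$ of $1$, and at $\zeta=0$ the equation $\varphi=0$ is a perturbed gate as in Step 1.

(S4) The last system sets $\zeta=0$, fixes the constant registers, confines $\eta$ to its cube, makes (\ref{eq-m3}) and (\ref{eq-m4}) vanish, and asks that the output register be $\le0$.

If a vector with no zero entry is avoiding, the perturbed output at $\xi^*$ is positive for all $\eta$. So $\min_\eta\Psi(\xi^*,\eta)>-1/2$, and we have a yes-instance.

Conversely, in a yes-instance choose $\xi^*$ in the open cube with $\min_\eta\Psi(\xi^*,\eta)>3/4$. Take the coefficients of the models, with $\xi_i-\xi_i^*$ in place of (\ref{eq-m3}). The unsolvability of (S1)--(S3) amounts to strict inequalities that hold here and are continuous in the coefficients. It therefore holds on a neighborhood. On a smaller neighborhood, the point defined by (\ref{eq-m3}) still has $\min_\eta\Psi>1/2$, so (S4) is unsolvable too. The avoiding vectors thus contain an open set.

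\emph{Step 3: equations.} For each polynomial $\varphi$, take new variables $e,s,s',s''$, and replace $\varphi$ by four polynomials with the monomials of
\[
\varphi-e,\qquad e-s^2,\qquad e-s'^2,\qquad es''-1.
\]
Replace $\varphi\ge0$ by the vanishing of the first and second, and $\varphi\le0$ by the vanishing of the first and third. Add the system in which the last three vanish.

For nonzero coefficients, the second and third equations each confine $e$ to a closed half-line with endpoint $0$. The added system is unsolvable exactly when these half-lines are opposite. In that case the new systems are equivalent to the old ones, with the old coefficients given, up to sign, by ratios of new ones. This coefficient map is a submersion onto the vectors with no zero entry. So the answer is unchanged. \hfill$\square$

\pf{Theorem \ref{th-complete}}
Typical PSSC says that there is a ball such that, for all $p$ in it, all $\bar p\in\bar\RR^{n_\times}$, all $z\in\CC$ and all $q\in\CC^n$, the equation $q^\intercal H(z)=0$ implies $q=0$. Separating real and imaginary parts gives an $\exists\forall$ sentence of polynomial size.

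For hardness, take an instance of \textsc{Avoidance} with equations. Each column of $H(z)$ imposes a condition on a left null vector $q$. Its $\times$ values can be chosen separately from those of the other columns. Throughout, $p$ is real with no zero entry.

\emph{The matrix $\bar A$.} Columns $1$ and $2$ contain only the generic entries $a_{21}$ and $a_{12}$. Every other column has $\times$ in rows $1,2,3,4$ and zeros elsewhere. The first two columns of $\bar B$ have $\times$ in rows $\{1,3\}$ and $\{2,4\}$, respectively. Each further state will be introduced with a column of $\bar B$ that has a nonzero entry in its row and all other nonzero entries in earlier rows.

Thus $q_1=q_2=0$ implies $q=0$, and every uncontrollable mode satisfies $z^2=a_{12}a_{21}$. Assume for now that $a_{12}a_{21}<0$. We can normalize $q_1=1$. Then $q_3$ is real, $q_2$ and $q_4$ are imaginary, and all three are nonzero. Every complex number is a combination of $q_1,\dots,q_4$ with nonzero real coefficients. So the columns $3,\dots,n$ of $A-zI$ impose no condition.

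\emph{Three constructions in $\bar B$.}

(i) Take a new state $j$ and a column with $*$ in row $j$ and in a set $I$ of earlier rows. This imposes $q_j=\sum_{k\in I}c_kq_k$, where each $c_k$ is proportional to a parameter used nowhere else.

(ii) Take a new state $k'$, a column with $\times$ in rows $k,k'$, and a column with $\times$ in rows $j,k,k'$. These impose exactly $q_j\in\RR q_k$. The state $j$ may be old or new.

(iii) Let $q_j$ be real and $q_k$ imaginary, either possibly zero. By (ii), create $q_l\in\RR q_2$. By (i), create $P=c_1q_1+c_2q_k$ and $Q=c_3q_j+c_4q_l$, and impose $Q\in\RR P$ by (ii). Comparing real and imaginary parts shows that this holds exactly when
\[
q_l=\frac{c_2c_3}{c_1c_4}\,q_jq_k.
\]

\emph{The encoding.} Represent each variable $y_i$ by a new state with value in $\RR q_1$. Starting from $q_2$, construction (iii) represents $q_2$ times any monomial, up to a nonzero real factor that is a Laurent monomial in the generic entries of $B$. By (i), create a state with value $q_2\varphi_k(y)$ for each $k$. Each coefficient of each $\varphi_k$ is proportional to a parameter on which no other coefficient depends. So the coefficient map $p\mapsto c(p)$ is a submersion onto the vectors with no zero entry, and it does not involve $a_{12}$ or $a_{21}$.

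For each listed system, create a real selector state $\sigma$. For each equation $\varphi_k=0$ of that system, form the product of $\sigma$ and $q_2\varphi_k(y)$ by (iii), and force it to zero by a column with a single $\times$. Finally, add a column with $\times$ in row $1$ and in all selector rows. This column can be annihilated exactly when some selector is nonzero. The pattern has polynomial size, and for $a_{12}a_{21}<0$,
\[
p\in\cR_\RR\iff c(p)\text{ is avoiding}.
\]

A yes-instance therefore gives a typically PSSC pattern. In a no-instance, almost every $p$ with $a_{12}a_{21}<0$ lies outside $\cR_\RR$, and it remains to treat $a_{12}a_{21}>0$.

All attainable modes are algebraic over $\QQ(p)$, so $\cG$ is eliminable by Proposition \ref{prop-modes}. We may take the rows and columns $1,2$ as $K_1$, with determinant $\lambda^2-a_{12}a_{21}$. At some independent $p$ with $a_{12}a_{21}<0$, one of its roots is attainable. By Proposition \ref{prop-modes} over $\CC$, the block $K_1$ is exposed. By the same proposition over $\RR$, its real roots are $\RR$-attainable at every independent $p$ with $a_{12}a_{21}>0$. Hence $\cR_\RR$ has measure zero. \hfill$\square$

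\end{document}
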